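# The Optimal Sample Complexity of Label Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2020) showed that two-stage label smoothing finds an $\epsilon$-stationary point of a smooth Polyak–Łojasiewicz (PL) objective with $O(\kappa\delta\sigma^4/\epsilon^4)$ samples after a logarithmic first stage. Here $\kappa$ is the condition number, $\sigma^2$ is the variance of the one-hot gradient, and $\delta\sigma^2$ is the mean squared error of the gradient computed from the smoothing label. We determine the optimal complexity in their setting up to absolute constants. For an initial gap $\Delta$ and PL constant $\mu$ with $\mu\Delta\ge\epsilon^2$, and $\kappa$ above an absolute constant, it is
$$\Theta\Big(\kappa\log\frac{\mu\Delta}{\epsilon^2}+\kappa\min\Big\{\frac{\epsilon^2}{(\epsilon^2-\delta\sigma^2)_+},\ 1+\frac{\sigma^2}{\epsilon^2}\Big\}\Big).$$
The lower bound covers all randomized first-order methods that see both labels, and it holds for three-class cross-entropy with uniform smoothing. We also find the optimal complexity without the PL condition, with a separate bound on the bias, and with one-hot noise that grows with the gradient. A schedule that drops smoothing at most once is always optimal. Under growing noise, it can beat every method of fixed smoothing strength by an unbounded factor.

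## 1 Introduction

Classifiers are usually trained on the cross-entropy loss with one-hot labels $y$. Label smoothing regularization (LSR), due to Szegedy et al. (2016), trains instead on $y^{\rm LS}=(1-\theta)y+\theta\hat y$, where $\hat y$ is the uniform distribution or the prediction of a teacher. This may lower the variance of the stochastic gradient, at the price of a bias.

Xu et al. (2020) analyzed this trade-off for non-convex objectives. Their main result concerns the two-stage algorithm TSLA, which runs stochastic gradient descent (SGD) first with smoothed labels and then with one-hot labels. If $\delta\sigma^2\le\mu F(w_0)$, their Theorem 4 reaches an $\epsilon$-stationary point of the expected loss $F$ with
$$\kappa\ln\frac{\mu F(w_0)(1+\delta)}{\delta\sigma^2}+\frac{16\kappa\delta\sigma^4}{\epsilon^4}\tag{1}$$
samples. This leaves open how much a smoothing label can help in principle, and whether changing $\theta$ during training is ever necessary. We answer both questions, under weaker assumptions. Our contributions are the following.

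- We find the optimal complexity of methods with a **fixed smoothing strength** when the bias may be as large as $2\epsilon$. No such method improves on one-hot SGD by more than a constant factor. (Section 4)
- We give a version of TSLA with an explicit switching rule. It replaces the term $\kappa\delta\sigma^4/\epsilon^4$ in (1) by the minimum displayed in the abstract. Under growing noise, it can beat every fixed-strength method by an unbounded factor. (Section 5.1)
- We prove a **matching lower bound** for all randomized first-order methods that use both labels. It loses no logarithmic factors and remains tight as $\delta\sigma^2$ approaches the exact threshold $\epsilon^2$. (Section 5.2)

## 2 Related Work

For a single unbiased oracle, SGD needs $O(L\Delta/\epsilon^2+L\Delta\sigma^2/\epsilon^4)$ samples on $L$-smooth objectives (Ghadimi and Lan, 2013), and Arjevani et al. (2023) proved this optimal. Faster rates hold under the PL condition (Karimi et al., 2016; Khaled and Richtárik, 2023). For the objective gap under PL, Yue et al. (2023) proved the deterministic lower bound and Masiha et al. (2026) the stochastic term. Ou and Wang (2026) obtained both terms for randomized methods. These lower bounds do not apply when a second, more accurate gradient estimate is available.

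For a single biased oracle, Ajalloeian and Stich (2020) showed that SGD converges to a level set by the bias. The closest lower bound is that of Shyam and Bullins (2026). With bias $\beta$ and variance $s^2$, they show that zero-respecting methods need $\Omega(L\Delta/(e+\beta^2)+L\Delta s^2/(e^2+\beta^4))$ queries to reach squared gradient norm $e+\beta^2$. Their bound stays finite as $e\to0$, and their model has neither an unbiased oracle nor the PL condition. Chayti and Karimireddy (2022) combine two oracles under a Hessian similarity assumption, which we do not make.

Our upper bound uses the standard descent inequalities for unbiased and biased SGD, so the main technical work lies in the lower bounds. They adapt the chain of Carmon et al. (2020), the geometrically decreasing scales of Yue et al. (2023), and the gating of noise by later coordinates of Arjevani et al. (2023). Viewing a noisy oracle as a channel follows Raginsky and Rakhlin (2011). Gated distances to hidden vectors also appear in the zeroth-order bounds of Xia and Yuan (2026). The new ingredient is a globally PL chain whose hidden part has gradient norm *at most* $G$, while the full gradient has norm *at least the same* $G$ until the chain is finished. Any constant-factor loss between the two would miss the threshold.

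## 3 Preliminaries and Notations

Let $(x,y,\hat y)$ be a random example, where $y$ is one-hot and $\hat y$ is a probability vector over $K$ classes. The logits $f(w;x)\in\mathbb R^K$ are differentiable in $w\in\mathbb R^d$. The loss and the objective are
$$\ell(y,f)=-\sum_{i=1}^K y_i\ln\frac{e^{f_i}}{\sum_je^{f_j}},\qquad F(w)=\mathrm E\,\ell(y,f(w;x)).$$
Write $F_*=\inf F$, $g(w)=\nabla_w\ell(y,f(w;x))$ and $\hat g(w)=\nabla_w\ell(\hat y,f(w;x))$. We allow $\theta\in[0,1]$. Throughout, $L,\Delta,\sigma,\delta,\epsilon>0$ and $\rho\ge0$, and the following conditions hold for all $w$.

**Assumption 1.**
(i) $\mathrm E g(w)=\nabla F(w)$ and $\mathrm E\|g(w)-\nabla F(w)\|^2\le\sigma^2+\rho\|\nabla F(w)\|^2$.
(ii) $\nabla F$ is $L$-Lipschitz, and $F(w_0)-F_*\le\Delta$ at the initial point $w_0$.

**Assumption 2.** $\mathrm E\|\hat g(w)-\nabla F(w)\|^2\le\delta\sigma^2$ and $\|\mathrm E\hat g(w)-\nabla F(w)\|\le\beta$, where $0\le\beta\le\sqrt\delta\,\sigma$.

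**Assumption 3.** $2\mu(F(w)-F_*)\le\|\nabla F(w)\|^2$, where $0\le\mu\le L$.

**Remark.** The setting of Xu et al. is $\rho=0$ and $\beta^2=\delta\sigma^2$, where the bias bound follows from Jensen's inequality. They write the two second moments as equalities but use them only as upper bounds. The case $\rho>0$ is the growth condition of Bottou et al. (2018). Taking $\mu=0$ removes the PL condition.

**Definition 1 (Sample complexity).** A first-order method knows $d$, $K$, $w_0$ and all the constants above, and may be randomized. At each step it queries a point $w$. A fresh example is drawn, and the method receives $y$, $\hat y$, $f(w;x)$ and the Jacobian $\nabla_wf(w;x)$. The method *succeeds* if its output $\bar w$ satisfies $\mathrm E\|\nabla F(\bar w)\|^2\le\epsilon^2$ on every problem obeying Assumptions 1–3, in every dimension. We write $N_*$ for the smallest query budget of a successful method.

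This model includes momentum, adaptive step sizes, mini-batches and any adaptive choice of $\theta$. Our bounds use the quantities
$$\kappa=\frac L\mu,\qquad H=\min\Big\{\kappa,\frac{L\Delta}{\epsilon^2}\Big\},\qquad \omega^2=\max\Big\{\beta^2,\frac{\delta\sigma^2}{1+\rho}\Big\}.$$
For a gradient scale $G>0$, define the costs of the two labels by
$$q(G)=1+\rho+\frac{\sigma^2}{G^2},\qquad
\hat q(G)=\begin{cases}\dfrac{G^2(G^2+\delta\sigma^2-2\beta^2)}{(G^2-\beta^2)^2},&G>\beta,\\[2mm] \infty,&G\le\beta,\end{cases}$$
and put $Q=\min\{q,\hat q\}$. Let $\log_+=\max\{0,\log_2\}$. When $\mu=0$, we set $\kappa=\infty$ and read every term of the form $\kappa\log_+(0)$ as zero. All constants in $O$, $\Omega$ and $\Theta$ are absolute, as is the constant $H_0\ge1$ defined in Appendix A.

## 4 Complexity of LSR with a Fixed Strength

A method has *fixed strength* $\theta$ if it uses only the value and gradient of $\ell((1-\theta)y+\theta\hat y,f(w;x))$ at its queries. The constant $\theta$ may be tuned to $\epsilon$ and to the constants in Assumptions 1–3. The next theorem is proved in Appendix B.

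**Theorem 1.** *Suppose $H\ge H_0$ and $\beta\ge2\epsilon$. For every $\theta\in[0,1]$, a successful method of fixed strength $\theta$ needs*
$$\Omega\Big(Hq(\epsilon)+\kappa(1+\rho)\log_+\frac{\mu\Delta}{\epsilon^2}\Big)\tag{2}$$
*samples. For $\theta>3/4$, no finite budget suffices. SGD with $\theta=0$ attains the order (2).*

**Remark.** A small $\theta$ keeps a constant fraction of the one-hot noise, and a large $\theta$ lets the bias cancel the gradient. When $\beta\ge2\epsilon$, any gain beyond a constant factor therefore requires more than one mixture of the labels.

## 5 An Optimal Two-Stage Label Smoothing Algorithm

Algorithm 1 works through the gradient scales $2^k\epsilon$ from large to small and uses the cheaper label at each scale.

> **Algorithm 1: TSLA with a cost-based switch**
>
> 1. Start at $w_0$. Let $J\ge0$ be the smallest integer with $\mu\Delta\le2\cdot4^J\epsilon^2$.
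> 2. For the epochs $k=J,J-1,\dots,0$, put $G_k=2^k\epsilon$ and do the following.
>    - If $\hat q(G_k)\le q(G_k)$, set $\theta=1$ and $\eta=\dfrac{G_k^2-\beta^2}{2L(G_k^2+\delta\sigma^2-2\beta^2)}$.
>    - Otherwise, set $\theta=0$ and $\eta=\dfrac1{2Lq(G_k)}$.
>    - Take $T_k=\lceil16HQ(G_k)\rceil$ steps $w\leftarrow w-\eta\nabla_w\ell(y^{\rm LS},f(w;x))$, each on a fresh example.
> 3. Output a uniformly random point among those queried in epoch $0$.

By Lemma 1(c), all epochs with $\theta=1$ precede all epochs with $\theta=0$. The algorithm therefore has two stages, one of which may be empty.

### 5.1 Convergence Result

Define
$$\mathcal N=HQ(\epsilon)+\kappa\log_+\frac{\mu\Delta}{\epsilon^2}+\kappa\rho\log_+\frac{\min\{\mu\Delta,\omega^2\}}{\epsilon^2}.\tag{3}$$
The following guarantee is proved in Appendix C.

**Theorem 2.** *Under Assumptions 1–3, the output of Algorithm 1 satisfies $\mathrm E\|\nabla F(\bar w)\|^2\le\epsilon^2$. If $H\ge1$, the algorithm uses at most $51\mathcal N$ samples.*

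**Remark.** In (2), the factor $\rho$ is paid at every scale. In (3), it is paid only at scales up to about $\omega$. For example, take $\kappa\ge H_0$, $\beta^2=\delta\sigma^2=4\epsilon^2$ and $\rho=\sigma^2/\epsilon^2=\log_2(\mu\Delta/\epsilon^2)=p\ge4$. Algorithm 1 then uses $O(\kappa p)$ samples. Every fixed-strength method, including every one-hot method, needs $\Omega(\kappa p^2)$.

### 5.2 Optimality

Our main result is that (3) cannot be improved. Its proof is in Appendix D.

**Theorem 3.** *For all values of the parameters with $H\ge H_0$,*
$$N_*=\Theta(\mathcal N).$$
*The lower bound already holds for $K=3$ and the uniform label $\hat y=\mathbf 1/3$.*

**Remark.** In the setting of Xu et al., $\hat q(\epsilon)=\epsilon^2/(\epsilon^2-\delta\sigma^2)_+$, which gives the formula in the abstract. Table 1 compares the bounds.

**Table 1.** Orders of sample complexity for $\rho=0$, $\beta^2=\delta\sigma^2$, $\sigma\ge\epsilon$ and $\mu\Delta\ge\epsilon^2$. The additive $\kappa\log(\cdot)$ terms are omitted.

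| Condition on $\delta$ | Bound (1) | One-hot SGD | Optimal (Theorem 3) |
|---|---|---|---|
| $\delta\sigma^2\le\epsilon^2/2$ | $\kappa\delta\sigma^4/\epsilon^4$ | $\kappa\sigma^2/\epsilon^2$ | $\kappa$ |
| $\epsilon^2/2<\delta\sigma^2<\epsilon^2$ | $\kappa\sigma^2/\epsilon^2$ | $\kappa\sigma^2/\epsilon^2$ | $\kappa\min\{\frac{\epsilon^2}{\epsilon^2-\delta\sigma^2},\frac{\sigma^2}{\epsilon^2}\}$ |
| $\delta\sigma^2\ge\epsilon^2$ | $\kappa\delta\sigma^4/\epsilon^4$ | $\kappa\sigma^2/\epsilon^2$ | $\kappa\sigma^2/\epsilon^2$ |

For $\rho=0$, the theorem has four further consequences.

(a) The complexity is logarithmic once $\delta\le(1-c)\epsilon^2/\sigma^2$ for a fixed $c>0$. The second term of (1) is $O(\kappa)$ only when $\delta=O(\epsilon^4/\sigma^4)$.

(b) If $\beta^2=\delta\sigma^2\ge\epsilon^2$, no use of the smoothing label improves on one-hot SGD by more than a constant factor in the worst case. The gain of a factor $\delta$ reported by Xu et al. in this range is relative to a baseline analyzed without the PL condition.

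(c) That gain is real if the bias is small. For $\beta\le\epsilon/2$ and $\delta\le1$, we have $Q(\epsilon)=\Theta(1+\delta\sigma^2/\epsilon^2)$.

(d) For $\mu=0$ and $\beta^2=\delta\sigma^2$, the complexity is $\Theta\big(L\Delta\min\{1/(\epsilon^2-\delta\sigma^2)_+,\ (\epsilon^2+\sigma^2)/\epsilon^4\}\big)$. This completes Theorem 3 of Xu et al., which reaches $\epsilon$-stationarity only for $\delta\sigma^2\le\epsilon^2/4$.

## 6 Conclusions

We have determined the sample complexity of first-order training with a one-hot label and a smoothing label, and shown that a single switch between them is optimal. The results are worst-case statements, and we report no experiments. The lower bounds use a constructed high-dimensional model, accessed as a black box with one query per example. The algorithm needs the problem constants. Specific architectures, reuse of examples and adaptation to an unknown bias are not treated here.

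## Appendix A. Technical Lemmas

### A.1 The two costs

For $G>\beta$, put $v=G^2-\beta^2$. Then
$$\hat q(G)-1=\frac{\beta^2}{v}+\frac{G^2(\delta\sigma^2-\beta^2)}{v^2}.\tag{4}$$

**Lemma 1.**

(a) $\hat q(G)\ge1+\delta\sigma^2/G^2$.

(b) If $G\ge2\beta$, then $\hat q(G)\le2+2\delta\sigma^2/G^2$.

(c) If $\hat q(G)\le q(G)$, the same holds at every $G'\ge G$.

(d) If $\omega\ge\epsilon$, then $Q(\epsilon)\ge1+\rho$.

*Proof.* Part (a) follows from (4) and $v\le G^2$. Part (b) follows from the definition and $v\ge3G^2/4$.

For (c), $G^2/v$ is nonincreasing on $(\beta,\infty)$, so by (4) the same is true of $G^2(\hat q(G)-1)$. On the other hand, $G^2(q(G)-1)=\rho G^2+\sigma^2$ is nondecreasing.

For (d), $q\ge1+\rho$ always holds. Either $\beta\ge\epsilon$ and $\hat q(\epsilon)=\infty$, or $\delta\sigma^2\ge(1+\rho)\epsilon^2$ and (a) applies. ∎

**Lemma 2.** A step $w\mapsto w^+$ of Algorithm 1 at scale $G$ has $L\eta\le1/2$ and satisfies
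$$\mathrm E[F(w^+)\mid w]\le F(w)-\frac\eta2\big(\|\nabla F(w)\|^2-G^2\big)-\frac{G^2}{8LQ(G)}.\tag{5}$$
The one-hot step satisfies (5) with $q$ in place of $Q$ at every scale.

*Proof.* The bound on $L\eta$ follows from $q\ge1$ and $\delta\sigma^2\ge\beta^2$.

For $\theta=0$, we have $L\eta(1+\rho)\le1$ and $L\eta\sigma^2\le G^2/2$. Smoothness gives
$$\mathrm EF(w^+)-F(w)\le-\eta\|\nabla F\|^2+\frac{L\eta^2}2\big((1+\rho)\|\nabla F\|^2+\sigma^2\big)\le-\frac\eta2(\|\nabla F\|^2-G^2)-\frac{\eta G^2}4,$$
and $\eta G^2/4=G^2/(8Lq(G))$.

For $\theta=1$, let $e=\mathrm E\hat g-\nabla F$. The variance of $\hat g$ is at most $\delta\sigma^2-\|e\|^2$. Since $L\eta\le1$,
$$\begin{aligned}\mathrm EF(w^+)-F(w)&\le-\eta\langle\nabla F,\nabla F+e\rangle+\frac\eta2\|\nabla F+e\|^2+\frac{L\eta^2}2(\delta\sigma^2-\|e\|^2)\\
&=-\frac\eta2\|\nabla F\|^2+\frac\eta2\big((1-L\eta)\|e\|^2+L\eta\,\delta\sigma^2\big).\end{aligned}$$
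The last bracket is at most $\beta^2+L\eta(\delta\sigma^2-\beta^2)\le\beta^2+v/2=G^2-v/2$. Finally, $\eta v/4=G^2/(8L\hat q(G))$. ∎

### A.2 A hard objective

Let $\Gamma(r)=1$ for $r\le1$, $\Gamma(r)=\cos^2(\pi(r-1)/2)$ on $[1,2]$, and $\Gamma(r)=0$ for $r\ge2$. Then $-\pi/2\le\Gamma'\le0$ and
$$\Gamma'^2=\pi^2\Gamma(1-\Gamma)\le5(1-\Gamma^2).\tag{6}$$
For $r\ge0$, let $\psi(r)=\int_r^\infty\min\{t,1,(10-t)_+\}\,dt$. Thus $0\le\psi\le9$ and $-1\le\psi'\le0$. Moreover, $\psi=9-r^2/2$ on $[0,1]$, $\psi'=-1$ on $[1,9]$, and $\psi=0$ on $[10,\infty)$.

Fix $G>0$ and integers $m\ge1$, $J\ge0$ and $M\ge1024$. In the lower bounds, $J$ is a free parameter. The chain has $S=m(J+1)$ *links*, divided into $J+1$ consecutive *groups* of $m$ links. The scale $\gamma_j$ of link $j$ is $2^JG$ in the first group, $2^{J-1}G$ in the second, and so on down to $G$. Let
$$\bar G=(2^{J+1}-1)G$$
be the sum of the group scales. In particular, $\bar G=G$ when $J=0$.

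Write $w=(w^1,\dots,w^{2S})$ with blocks $w^i\in\mathbb R^M$. Link $j$ owns blocks $2j-1$ and $2j$, whose length scales are $\lambda_{2j-1}=\gamma_j$ and $\lambda_{2j}=21\gamma_j$. Block $i$ has a hidden center $u^i\in\frac{4\lambda_i}{\sqrt M}\{\pm1\}^M$. Let $\Pi_i$ be the projection onto the ball of radius $4\lambda_i$ about the origin, and put
$$r_0=0,\qquad r_i=\|w^i-u^i\|/\lambda_i,\qquad d_i=\|w^i-\Pi_iw^i\|.$$
The initial point is $w_0=0$, and the objective is
$$F(w)=\sum_{i=1}^{2S}\Big[\lambda_i^2\big(9-\Gamma(r_{i-1})\psi(r_i)\big)+\frac{d_i^2}2\Big].\tag{7}$$

**Lemma 3.** Let $C_1=6000$. There is an absolute constant $L_0\ge1$ such that the following hold for every $u$.

(a) $F$ is $L_0$-smooth, $\min F=0$, and $F(0)\le C_1m4^JG^2$.

(b) If $r_i>1$ for some $i\le2j$, then $\|\nabla F(w)\|\ge\gamma_j$.

(c) $F(w)\le C_1m\|\nabla F(w)\|^2$ for all $w$.

*Proof.* (a) The maps $z\mapsto\Gamma(\|z\|)$ and $z\mapsto\psi(\|z\|)$ are constant or quadratic on the unit ball. They are bounded and have bounded, Lipschitz gradients, with constants independent of $M$. The gradient of $d_i^2/2$ is $w^i-\Pi_iw^i$, which is 1-Lipschitz. Since $\lambda_i/\lambda_{i-1}\le21$, each summand of (7) is smooth with an absolute constant. Summands of the same parity involve disjoint blocks, so $F$ is also smooth with an absolute constant.

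Clearly $F\ge0=F(u)$. For every $j$,
$$\sum_{i\ge2j-1}9\lambda_i^2\le9\cdot442\cdot\tfrac43\,m\gamma_j^2=5304\,m\gamma_j^2.\tag{8}$$
Taking $j=1$ bounds $F(0)$.

(b) The block gradient $\nabla_iF$ is the sum of $w^i-\Pi_iw^i$ and a nonnegative multiple of $w^i-u^i$. Because $\Gamma'\le0\le\psi$, the latter vector has norm at least $\lambda_i\Gamma(r_{i-1})|\psi'(r_i)|$. The two vectors have a nonnegative inner product, since $u^i$ lies in the ball. Hence
$$\|\nabla_iF\|^2\ge\lambda_i^2\Gamma(r_{i-1})^2\psi'(r_i)^2+d_i^2.\tag{9}$$
Let $i^*$ be the first index with $r_{i^*}>1$, so that $\Gamma(r_{i^*-1})=1$. If $r_{i^*}\le9$, the first term of (9) equals $\lambda_{i^*}^2$. If $r_{i^*}>9$, then $\|w^{i^*}\|>5\lambda_{i^*}$, and so $d_{i^*}>\lambda_{i^*}$. In both cases, $\|\nabla F\|\ge\lambda_{i^*}\ge\gamma_j$.

(c) Put $i^*=2S+1$ if all $r_i\le1$. For $i<i^*$, the $i$th summand equals $(\lambda_i^2r_i^2+d_i^2)/2$, which is at most $\|\nabla_iF\|^2/2$ by (9). For $i\ge i^*$, it is at most $9\lambda_i^2+\|\nabla_iF\|^2/2$. If $i^*\le2S$, apply (8) and (b) with $j=\lceil i^*/2\rceil$. In either case, $F\le(\frac12+5304m)\|\nabla F\|^2$. ∎

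### A.3 Two random losses

Define the gate of link $j$ by
$$a_j(w)=\Gamma(r_{2j-2})\prod_{k\ge j,\ k\text{ in the group of }j}\Gamma(4-r_{2k}).$$
Put $z_j=w^{2j-1}/\gamma_j$ and $\chi(z)=\Gamma(\|z\|-13)$. Let $\zeta_1,\dots,\zeta_S,\hat\zeta_1,\dots,\hat\zeta_S$ be independent standard Gaussian vectors in $\mathbb R^{M+1}$, each conditioned to have norm at most $2\sqrt M$. By rotational symmetry, each has mean zero and covariance at most the identity. Set
$$h(w)=-\sum_j\gamma_j^2a_j\psi(r_{2j-1}),\qquad Z(w;\zeta)=\sum_j\gamma_j^2a_j\chi(z_j)\frac{\langle\zeta_j,(1,z_j)\rangle}{2\sqrt M}.$$
For parameters $\tau,\hat\tau,b\ge0$, define
$$\Phi=F+\tau Z(\cdot\,;\zeta),\qquad\hat\Phi=F-bh+\hat\tau Z(\cdot\,;\hat\zeta).\tag{10}$$
These will become the losses of $y$ and $\hat y$.

**Lemma 4.** For all $w$, we have $\|\nabla h\|\le\bar G$, $\mathrm E\nabla Z=0$ and $\mathrm E\|\nabla Z\|^2\le\min\{\bar G^2,4\|\nabla F\|^2\}$.

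*Proof.* Call link $j$ *active* if $a_j(w)>0$. Since $a_j\ge0$ is differentiable, an inactive link also has $\nabla a_j=0$. It therefore contributes nothing to $\nabla h$ or $\nabla Z$.

Suppose $j<j'$ lie in one group and $j'$ is active. Then $r_{2j'-2}<2$, so the factor $k=j'-1$ of $a_j$ vanishes. Thus each group has at most one active link.

The nonconstant factors $c$ of $a_j$ depend on distinct even blocks, each of length scale at least $21\gamma_j$. By (6), they satisfy $81\gamma_j^2\|\nabla c\|^2\le1-c^2$. Therefore
$$81\gamma_j^2\|\nabla a_j\|^2\le\sum_c(1-c^2)\prod_{c'\ne c}c'^2\le1-a_j^2.\tag{11}$$
The last step compares the probabilities of exactly one failure and of at least one failure, in independent trials with success probabilities $c^2$.

The functions $a_j$ and $\psi(r_{2j-1})$ depend on disjoint blocks. The squared gradient norm of the $j$th summand of $h$ is thus at most $\gamma_j^2a_j^2+81\gamma_j^4\|\nabla a_j\|^2\le\gamma_j^2$. Summing the norms over active links gives $\|\nabla h\|\le\bar G$.

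The gradient $\nabla Z$ is linear in $\zeta$, so it has mean zero. In the $j$th summand of $Z$, differentiating the inner product gives a vector of $L^2$ norm at most $\gamma_j/2$. By (11), $\|\nabla(a_j\chi(z_j))\|\le(\frac19+\frac\pi2)/\gamma_j\le2/\gamma_j$. Also, $\|(1,z_j)\|\le16$ on the support of $\chi$. The rest of the derivative therefore has $L^2$ norm at most $16\gamma_j/\sqrt M\le\gamma_j/2$. Hence
$$(\mathrm E\|\nabla Z\|^2)^{1/2}\le\sum_{j\text{ active}}\gamma_j\le\bar G.$$
If $j_0$ is the first active link, this sum is also at most $2\gamma_{j_0}$. Activity forces $r_{2j_0}>2$, so $\gamma_{j_0}\le\|\nabla F\|$ by Lemma 3(b). ∎

### A.4 The number of queries per link

For $b\in[0,1]$, define
$$I=\frac1{\tau^2}+\frac{(1-b)^2}{\hat\tau^2},$$
with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**Lemma 5.** Let $G>\epsilon$. Let $n$ be a positive integer such that $n=1$ or $(n-1)I\le10^{-5}$. For all sufficiently large $M$, the following holds. Suppose a randomized method makes fewer than $nS$ queries, each returning the values and gradients of $\Phi$ and $\hat\Phi$ with fresh noise. Then $\mathrm E\|\nabla F(\bar w)\|^2>\epsilon^2$ for some $u$.

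*Proof.* Draw the centers independently and uniformly, and fix the random seed of the method. After padding, regard its output as query number $nS$. Divide the queries into $S$ consecutive *phases* of length $n$.

We may replace the conditioned Gaussians by unconditioned ones, extending the method arbitrarily to any new answers. By Chebyshev's inequality, each vector violates the norm bound with probability at most $1/M$. The replacement therefore changes any probability by at most $2nS^2/M$.

Call $w$ *$j$-safe* if $r_i>3$ for all $i\ge2j-1$. We show that, with high probability, every query in phase $j$ is $j$-safe for every $j$.

*Step 1: guessing a center.* Fix $w^i$, and put $p=w^i/(4\lambda_i)$ and $\tilde u=u^i/(4\lambda_i)$. If $r_i\le3$, then $2\langle p,\tilde u\rangle\ge\|p\|^2+7/16$. Hence $p\neq0$ and $\langle p/\|p\|,\tilde u\rangle\ge\sqrt7/4$. Hoeffding's inequality gives
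$$\Pr(r_i\le3)\le e^{-7M/32}\le e^{-M/5}.\tag{12}$$

*Step 2: answers at safe points.* Obtain $\Phi_j$ and $\hat\Phi_j$ from (10) as follows. For all $i\ge2j-1$, replace $\Gamma(r_i)$ and $\psi(r_i)$ by $0$, and $\Gamma(4-r_i)$ by $1$. Also set $\zeta_j=\hat\zeta_j=0$. The resulting functions involve only the centers $u^1,\dots,u^{2j-2}$ and the noise of links before $j$.

Let $\varphi(z)=-\psi(\|z-u^{2j-1}/\gamma_j\|)$. On the open set of $j$-safe points,
$$\begin{aligned}\Phi&=\Phi_j+\gamma_j^2\Gamma(r_{2j-2})\Big[\varphi(z_j)+\tfrac{\tau}{2\sqrt M}\chi(z_j)\langle\zeta_j,(1,z_j)\rangle\Big],\\
\hat\Phi&=\hat\Phi_j+\gamma_j^2\Gamma(r_{2j-2})\Big[(1-b)\varphi(z_j)+\tfrac{\hat\tau}{2\sqrt M}\chi(z_j)\langle\hat\zeta_j,(1,z_j)\rangle\Big].\end{aligned}\tag{13}$$

Put $s(z)=(\varphi(z)-\langle\nabla\varphi(z),z\rangle,\ \nabla\varphi(z))\in\mathbb R^{M+1}$. It vanishes for $\|z\|\ge14$, so $\|s(z)\|^2\le23^2+1=530$ everywhere. For $\|z\|\le14$, we have $\chi=1$ and $\nabla\chi=0$. Consequently, for every $z$, the functions $\varphi(\cdot)$ and $\chi(\cdot)\langle s(z),(1,\cdot)\rangle$ have the same value and gradient at $z$.

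It follows that at any $w$, safe or not, the values and gradients of the right sides of (13) are determined by $w$, the centers $u^1,\dots,u^{2j-2}$, the noise of links before $j$, and the two vectors
$$Y=s(z_j)+\frac{\tau\zeta_j}{2\sqrt M},\qquad\hat Y=(1-b)s(z_j)+\frac{\hat\tau\hat\zeta_j}{2\sqrt M}.$$

*Step 3: a surrogate run.* Answer every query of phase $j$ using the right sides of (13). With the same noise, this run agrees with the true run up to and including the first query that is unsafe for its phase. It suffices to bound the probability of such a query in the surrogate run.

Consider one query in phase $j$ of that run. It is independent of $u^i$ for $i\ge2j$, so (12) applies to those blocks. If $n=1$, it is also independent of $u^{2j-1}$, and (12) applies to that block too.

Suppose $n>1$, so that $I<\infty$. Condition on $u^1,\dots,u^{2j-2}$, on all noise of earlier phases, and on all noise of links before $j$. The center $U=u^{2j-1}$ is still uniform. The query is now a fixed function of at most $n-1$ pairs $(Y,\hat Y)$ from the current phase. Let $P_U$ be the law of these pairs given $U$. Let $P_0$ be their law when $s$ is replaced by zero, which does not depend on $U$. If $\hat\tau=0$, then $b=1$ and $\hat Y=0$ can be discarded.

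Shifting a centered Gaussian with coordinate variance $\nu$ by a vector $t$ gives a likelihood ratio with second moment $\exp(\|t\|^2/\nu)$. Conditioning successively on the pairs yields
$$\mathrm E_{P_0}\Big(\frac{dP_U}{dP_0}\Big)^2\le\exp\big(4\cdot530\,(n-1)MI\big)\le e^{M/10}.$$
Let $\mathcal A_U$ be the event that the query has $r_{2j-1}\le3$. By (12), $\mathrm E_UP_0(\mathcal A_U)\le e^{-M/5}$. The Cauchy–Schwarz inequality then gives
$$\mathrm E_UP_U(\mathcal A_U)\le\big(e^{-M/5}e^{M/10}\big)^{1/2}=e^{-M/20}.$$

*Step 4: conclusion.* Take a union bound over the $nS$ queries and $2S$ blocks. In the original model, the output is $S$-safe except with probability at most $2nS^2(e^{-M/20}+1/M)$. An $S$-safe point has $\|\nabla F\|\ge G$ by Lemma 3(b). Averaging also over the seed,
$$\mathrm E\|\nabla F(\bar w)\|^2\ge G^2\big(1-2nS^2(e^{-M/20}+1/M)\big).$$
This exceeds $\epsilon^2$ for large $M$, uniformly over methods. Some fixed $u$ attains at least the average. ∎

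### A.5 Realization by uniform label smoothing

Put $H_0=4C_1L_0$, suppose $H\ge H_0$, and take $m=\lfloor H/H_0\rfloor\ge H/(2H_0)$. Call $(J,G,\tau,\hat\tau,b)$ *admissible* if
$$\begin{gathered}\epsilon<G\le2\epsilon,\qquad J=0\ \text{ or }\ 4^J\epsilon^2\le\mu\Delta,\\
\tau^2\le\max\{\sigma^2/\bar G^2,\ \rho/4\},\qquad b\bar G\le\beta,\qquad(b^2+\hat\tau^2)\bar G^2\le\delta\sigma^2.\end{gathered}$$

**Lemma 6.** For admissible parameters and every $u$, there is a three-class problem with $\hat y=\mathbf 1/3$ that satisfies Assumptions 1–3. Up to a rescaling and additive constants independent of $u$, its two losses are $\Phi$ and $\hat\Phi$. If $b\le1$, these problems give
$$N_*\ge\frac H{2H_0}(J+1)\max\Big\{1,\frac{10^{-5}}I\Big\}.\tag{14}$$

*Proof.* Apply the rescaling $\Psi(w)\mapsto\frac{L_0}L\Psi(Lw/L_0)$ to $F$, $\Phi$ and $\hat\Phi$. Gradients at corresponding points are unchanged, and $F$ becomes $L$-smooth. Since $C_1mL_0\le H/4$, Lemma 3 gives
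$$F\le\frac H{4L}\|\nabla F\|^2,\qquad F(0)\le\frac{H4^J\epsilon^2}L\le\Delta.$$
As $\mu H\le L$, Assumption 3 holds.

By Lemma 4, $\nabla\Phi$ is unbiased, with variance at most $\max\{\sigma^2,\rho\|\nabla F\|^2\}$. The same lemma shows that $\nabla\hat\Phi$ has bias at most $b\bar G\le\beta$ and mean squared error at most $(b^2+\hat\tau^2)\bar G^2\le\delta\sigma^2$.

It remains to construct the logits. We have $F\ge0$, and $h$ and $Z$ are bounded uniformly in $w$, $u$ and the noise. So there are constants $c_1,c_2$, independent of $u$, such that
$$A:=\Phi+c_1\ge1,\qquad\hat A:=\hat\Phi+c_2\ge A+1.$$
Let $p_1=e^{-A}$, and let $p_2>p_3$ be the roots of
$$t^2-(1-e^{-A})t+e^{A-3\hat A}=0.$$
The discriminant is at least $(1-e^{-1})^2-4e^{-5}>0$. Hence $(p_1,p_2,p_3)$ is a positive probability vector that depends smoothly on $(A,\hat A)$, and $p_1p_2p_3=e^{-3\hat A}$.

Take $x=(\zeta,\hat\zeta)$, $y=(1,0,0)$ and $f_i(w;x)=\ln p_i$. Then $\ell(y,f)=A$ and $\ell(\mathbf 1/3,f)=\hat A$, and the objective is $F+c_1$. The classes can be balanced by appending to $x$ an independent uniform cyclic shift and applying it to $y$ and $f$.

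The logits and their Jacobian are fixed functions of the values and gradients of $\Phi$ and $\hat\Phi$. Lemma 5 therefore applies to every method of Definition 1. Taking $n=1+\lfloor10^{-5}/I\rfloor$ gives $N_*\ge nm(J+1)$, which implies (14). ∎

## Appendix B. Proof of Theorem 1

The loss is linear in the label. On the problems of Lemma 6, a method of fixed strength $\theta$ therefore observes $(1-\theta)\Phi+\theta\hat\Phi$, up to the rescaling and a known constant. Note that $F$ does not depend on $(\tau,\hat\tau,b)$.

*Case $\theta>3/4$.* Take $J=0$, $G=3\epsilon/2$, $\tau=\hat\tau=0$ and $b=1/\theta$. This is admissible because $bG\le2\epsilon\le\beta\le\sqrt\delta\,\sigma$. The method observes $F-h$.

This function is also the $\hat\Phi$ of (10) with parameters $(\tau',0,1)$, for any $\tau'$. Apply Lemma 5 with those parameters to a method that ignores $\Phi$. Since $I=1/\tau'^2$ can be arbitrarily small, $n$ can be arbitrarily large. No finite budget suffices.

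*Case $\theta\le3/4$.* Take $G=2\epsilon$ and $b=\hat\tau=0$. The method observes $F+(1-\theta)\tau Z$, which is the $\Phi$ of (10) with parameters $((1-\theta)\tau,0,1)$. Apply Lemma 5 with those parameters to a method that ignores $\hat\Phi$. Here $I\le16/\tau^2$, so the method needs $\Omega(H(J+1)(1+\tau^2))$ samples. We use two admissible choices.

- Take $J=0$ and $\tau^2=\max\{\sigma^2/G^2,\rho/4\}\ge(q(\epsilon)-1)/8$. This gives $\Omega(Hq(\epsilon))$.
- If $\mu\Delta>\epsilon^2$, then $H=\kappa$. Take $J=\lfloor\log_4(\mu\Delta/\epsilon^2)\rfloor$ and $\tau^2=\rho/4$. This gives the second term of (2).

The larger of two terms is at least half their sum, which proves (2).

For the upper bound, run Algorithm 1 with $\hat q$ replaced by $\infty$. The accuracy proof in Appendix C applies with $q$ in place of $Q$. The number of samples is at most $17H\sum_{k=0}^Jq(G_k)\le17H\big(\frac43q(\epsilon)+(1+\rho)J\big)$. By (15) below, this has the order (2). ∎

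## Appendix C. Proof of Theorem 2

If $J\ge1$, minimality gives $\mu\Delta>2^{2J-1}\epsilon^2\ge2^J\epsilon^2$. Hence
$$J\le\log_+\frac{\mu\Delta}{\epsilon^2},\qquad\text{and}\qquad H=\kappa\ \text{ if }J\ge1.\tag{15}$$

*Accuracy.* Let $D_t=\mathrm EF(w_t)-F_*$. Suppose first that $J\ge1$. We claim that epoch $k$ starts with $D_t\le2G_k^2/\mu$. This holds for $k=J$ by the definition of $J$.

Within an epoch $k\ge1$, put $E_t=D_t-G_k^2/(2\mu)$ and $\alpha=G_k^2/(8LQ(G_k))$. Lemma 2 and Assumption 3 give
$$E_{t+1}\le(1-\eta\mu)E_t-\alpha.$$
Since $0\le\eta\mu\le1$, it follows that $(E_{t+1})_+\le((E_t)_+-\alpha)_+$. We have $T_k\alpha\ge2G_k^2/\mu$, so the epoch ends with $E_t\le0$. This says that $D_t\le2G_{k-1}^2/\mu$, which proves the claim.

Epoch $0$ thus starts with an expected gap $D\le2H\epsilon^2/L$. The same bound holds when $J=0$, because then $D\le\Delta$ and $\mu\Delta\le2\epsilon^2$. Summing (5) over epoch $0$ gives
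$$\frac\eta2\sum_t\big(\mathrm E\|\nabla F(w_t)\|^2-\epsilon^2\big)\le D-\frac{T_0\,\epsilon^2}{8LQ(\epsilon)}\le0.$$
Therefore $\mathrm E\|\nabla F(\bar w)\|^2\le\epsilon^2$.

*Number of samples.* Put $\Lambda=\log_+(\min\{\mu\Delta,\omega^2\}/\epsilon^2)$. We show that
$$\sum_{k=1}^JQ(G_k)\le2J+\rho\Lambda+2Q(\epsilon).\tag{16}$$

If $Q(\epsilon)=\hat q(\epsilon)$, then $\beta<\epsilon$. Lemma 1(a) and (b) give $Q(G_k)\le2+2\cdot4^{-k}Q(\epsilon)$ for $k\ge1$, and (16) follows.

Otherwise $Q(\epsilon)=1+\rho+\sigma^2/\epsilon^2$, and we split the indices into two sets.

- At most $1+\Lambda$ indices $k\in\{1,\dots,J\}$ have $G_k<2\omega$. Each satisfies $Q(G_k)\le1+\rho+4^{-k}Q(\epsilon)$.
- The other indices satisfy $Q(G_k)\le2+2(1+\rho)\omega^2/G_k^2$ by Lemma 1(b). Over these indices, $\sum\omega^2/G_k^2\le1/3$.

The total is at most $2J+\rho(1+\Lambda)+\frac13Q(\epsilon)+\frac23(1+\rho)$. Since $1+\rho\le Q(\epsilon)$, this proves (16).

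When $H\ge1$, we have $T_k\le17HQ(G_k)$. Combining this with (15), (16) and $H\le\kappa$ gives $\sum_{k=0}^JT_k\le51\mathcal N$. ∎

## Appendix D. Proof of Theorem 3

Theorem 2 gives the upper bound. For the lower bound, it suffices to obtain each of the three terms of (3) from (14).

*The term $HQ(\epsilon)$.* Write $Q=Q(\epsilon)$, and note that $1<Q<\infty$. Take $J=0$, so that $\bar G=G$, and take $\tau^2=\max\{\sigma^2/G^2,\rho/4\}$. For every $G\le2\epsilon$,
$$\tau^2\ge(q(\epsilon)-1)/8\ge(Q-1)/8.$$

If $\beta>\epsilon$, choose $G=\min\{\beta,2\epsilon\}$, $b=1$ and $\hat\tau=0$. This is admissible, and $I\le8/(Q-1)$.

If $\beta\le\epsilon$, then $\hat q(G)\to\hat q(\epsilon)\ge Q$ as $G\downarrow\epsilon$. By (4), this includes the case $\beta=\epsilon$, where the limit is infinite. Fix $G\in(\epsilon,2\epsilon]$ with $\hat q(G)-1\ge(Q-1)/2$. With $v=G^2-\beta^2$, choose
$$b=\frac{\beta^2}{G^2},\qquad\hat\tau^2=\frac{\delta\sigma^2}{G^2}-b^2=\frac{\delta\sigma^2-\beta^2}{G^2}+\frac{\beta^2v}{G^4}>0.$$
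Then $bG\le\beta$ and $(b^2+\hat\tau^2)G^2=\delta\sigma^2$, so the choice is admissible. Since $1-b=v/G^2$, identity (4) gives
$$\frac{\hat\tau^2}{(1-b)^2}=\hat q(G)-1.$$
Hence $I\le10/(Q-1)$.

In both cases, (14) yields $N_*\ge\frac H{2H_0}\max\{1,10^{-6}(Q-1)\}=\Omega(HQ)$.

*The term $\kappa\log_+(\mu\Delta/\epsilon^2)$.* We may assume $\mu\Delta>\epsilon^2$, so that $H=\kappa$. Take $G=2\epsilon$, $J=\lfloor\log_4(\mu\Delta/\epsilon^2)\rfloor$ and $\tau=\hat\tau=b=0$. This is admissible, and (14) gives $N_*=\Omega(\kappa(J+1))$, as required.

*The term $\kappa\rho\log_+X$, where $X=\min\{\mu\Delta,\omega^2\}/\epsilon^2$.* We may assume $\rho>0$ and $X>1$, so again $H=\kappa$. If $X<16$, Lemma 1(d) shows that this term is at most $4HQ(\epsilon)$, which is already covered.

If $X\ge16$, take $G=2\epsilon$, $J=\lfloor\log_4(X/16)\rfloor$ and $\tau^2=\rho/4$. Then $4^J\epsilon^2\le\mu\Delta$ and $\bar G\le4\cdot2^J\epsilon\le\omega$. The remaining parameters depend on which term defines $\omega$.

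- If $\omega=\beta$, take $b=1$ and $\hat\tau=0$.
- Otherwise $\omega^2=\delta\sigma^2/(1+\rho)$, and we take $b=0$ and $\hat\tau^2=\rho$.

Both choices are admissible and have $I\le5/\rho$. Finally, $J+1\ge\max\{1,\log_4X-2\}\ge\frac13\log_4X$. So (14) gives $N_*=\Omega(\kappa\rho\log_+X)$. ∎
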